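# A Short Proof of the Topological Conditions for Identifiability of Dynamical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns well-posed networks of scalar signals, coupled by nonzero proper transfer functions along the edges of a known simple directed graph. Every node is excited, and some nodes are measured. Van Waarde, Tesi and Camlibel proved that their graph simplification process decides whether a given block of the network transfer matrix is left-invertible for all choices of the edge functions, and hence whether the network is globally identifiable. We give a short, self-contained proof of this theorem in its full generality. The proof uses a rooted version of the forts of zero forcing theory. We show that the rank can drop exactly when some rooted fort avoids the measured nodes, and that graph simplification leaves the family of such forts unchanged. When the condition fails, one explicit formula gives a network matrix for which the rank drops.

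## I. Introduction

A dynamical network can be described by a directed graph whose nodes carry signals and whose edges carry transfer functions. Suppose that the graph is known and that all nodes are excited, but that only some of them are measured. The identifiability problem asks whether the transfer matrix from excitations to measurements determines the functions on the edges.

Hendrickx, Gevers and Bazanella [1] solved the *generic* version of this problem in terms of vertex-disjoint paths. The *global* version allows no exceptional choices of the edge functions. Van Waarde, Tesi and Camlibel reduced it to a rank condition in [2], where they also found a sufficient condition on the graph. In [3] they obtained a complete answer. The main theorem of that paper states that the rank condition holds for all admissible network matrices exactly when a certain *graph simplification process* ends with a set inclusion.

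To our knowledge, the proof in [3] is the only one available. It carries the rank property through each step of the process, using Schur complements whenever edges are deleted. It then finds a rank-deficient matrix on the final graph by studying the adjugate of a matrix of indeterminates.

Our approach comes from zero forcing. A *fort* of an undirected graph is a nonempty vertex set in which no outside vertex has exactly one neighbour [4]. Forts are the obstructions to zero forcing [5], and they are also the supports of null vectors of matrices with the pattern of the graph [6]. Both facts are presented in [7, Props. 2.3 and 2.4]. The device of choosing a null vector first and fitting a matrix to it afterwards appears in the controllability theorem of Monshizadeh, Zhang and Camlibel [8, Thm. IV.4]. We borrow these ideas. The results themselves do not apply here, because they concern constant matrices with a free diagonal.

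This paper makes two contributions.

1. We define *rooted forts* and show that they characterize the possible loss of rank. The matrix that exhibits the loss is explicit and is built on the original graph.
2. We deduce the main theorem of [3] by a purely combinatorial argument, valid for every order of the simplification steps.

Sections II and III fix the notation and the problem. Section IV contains the linear algebra, and Section V completes the proof of the main theorem. Section VI derives the identifiability conditions. We compare the proof with earlier ones in Section VII and conclude in Section VIII. None of the proofs relies on a cited result.

## II. Preliminaries

### A. Rational matrices

Vectors and matrices have entries in the field $\mathbb R(z)$ of real rational functions. Ranks are taken over this field, so they agree with normal ranks. A rational function is *proper* if it has a finite limit as $z\to\infty$, and *strictly proper* if that limit is zero. We write $A_{\mathcal M,\mathcal N}$ for the submatrix of $A$ with row set $\mathcal M$ and column set $\mathcal N$, and $x_{\mathcal M}$ for a subvector.

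### B. Graph theory

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a directed graph on $\mathcal V=\{1,\dots,n\}$ without self-loops or multiple edges. The sets of in-neighbours and out-neighbours of a node $k$ are $\mathcal N_k^-$ and $\mathcal N_k^+$. Paths are directed and may have length zero. A node is *reachable* from $\mathcal U\subseteq\mathcal V$ if it is the end of a path that starts in $\mathcal U$. A path lies *inside* a set if all its nodes belong to that set.

## III. Problem statement

As in [3], we study the model

$$w(t)=G(q)w(t)+r(t)+v(t),\qquad y(t)=Cw(t).$$

Here $q$ is the forward shift, and $w$, $r$ and $v$ collect the node signals, excitations and disturbances. The matrix $C$ consists of the rows of the identity indexed by the set $\mathcal C\subseteq\mathcal V$ of measured nodes. The network matrix $G$ is *admissible*, written $G\in\mathcal A(\mathcal G)$, if it meets three requirements.

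- **P1.** All entries of $G$ are proper.
- **P2.** $G_{kj}\neq0$ exactly when $(j,k)\in\mathcal E$.
- **P3.** No principal minor of $\lim_{z\to\infty}(I-G(z))$ vanishes.

By P3, every principal submatrix of $I-G$ is invertible over $\mathbb R(z)$, since its determinant has a nonzero limit. Also, a strictly proper matrix that satisfies P2 is admissible, since the limit in P3 is then $I$.

Put $T(G):=(I-G)^{-1}$, so that $CT(G)$ is the transfer matrix from $r$ to $y$.

**Definition 1** ([2], [3])**.** The pair $(i,\mathcal N_i^+)$ is *identifiable* from $\mathcal C$ if any two matrices $G,\bar G\in\mathcal A(\mathcal G)$ with $CT(G)=CT(\bar G)$ have the same $i$-th column. The graph $\mathcal G$ is *identifiable* from $\mathcal C$ if any two such matrices are equal.

We will see in Section VI that both notions reduce to the following problem.

**Problem 1.** Given arbitrary sets $\mathcal U,\mathcal W\subseteq\mathcal V$, decide from the graph whether $\operatorname{rank}T_{\mathcal W,\mathcal U}(G)=|\mathcal U|$ for all $G\in\mathcal A(\mathcal G)$.

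## IV. Rank conditions and rooted forts

The rank drops when a nonzero excitation of $\mathcal U$ causes no response on $\mathcal W$. The next definition describes the set of nodes that do respond.

**Definition 2.** A nonempty set $\mathcal F\subseteq\mathcal V$ is a *fort rooted in $\mathcal U$*, or a *$\mathcal U$-fort*, if the following hold.

- **F1.** Every node of $\mathcal F$ is reachable from $\mathcal U$ by a path inside $\mathcal F$.
- **F2.** No node outside $\mathcal F\cup\mathcal U$ has exactly one in-neighbour in $\mathcal F$.

**Lemma 1.** *Let $\mathcal U,\mathcal W\subseteq\mathcal V$. There is a matrix $G\in\mathcal A(\mathcal G)$ with $\operatorname{rank}T_{\mathcal W,\mathcal U}(G)<|\mathcal U|$ if and only if some $\mathcal U$-fort is disjoint from $\mathcal W$.*

**Proof.** The columns of $T_{\mathcal W,\mathcal U}(G)$ are dependent exactly when there is a nonzero vector $b$, vanishing outside $\mathcal U$, such that $x=T(G)b$ vanishes on $\mathcal W$. Since $b=(I-G)x$, this means that some nonzero $x$ vanishes on $\mathcal W$ and satisfies

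$$x_k=\sum_{j\in\mathcal N_k^-}G_{kj}x_j\qquad\text{for all }k\notin\mathcal U.\tag{1}$$

For the 'only if' part, take such $G$ and $x$. The set $\mathcal F:=\{k\mid x_k\ne0\}$ is nonempty and disjoint from $\mathcal W$. If a node $k\notin\mathcal F\cup\mathcal U$ had exactly one in-neighbour $j$ in $\mathcal F$, then (1) would read $0=G_{kj}x_j$, with both factors nonzero. Thus F2 holds.

Let $\mathcal Q$ be the set of nodes of $\mathcal F$ at which F1 fails. Then $\mathcal Q$ is disjoint from $\mathcal U$, and no edge goes from $\mathcal F\setminus\mathcal Q$ to $\mathcal Q$. Hence (1) gives $(I-G_{\mathcal Q,\mathcal Q})x_{\mathcal Q}=0$, and so $x_{\mathcal Q}=0$ by P3. As $\mathcal Q\subseteq\mathcal F$, the set $\mathcal Q$ is empty. Thus F1 holds.

For the 'if' part, let $\mathcal F$ be a $\mathcal U$-fort disjoint from $\mathcal W$. For $k\in\mathcal F$, let $d(k)$ be the least length of a path from $\mathcal U$ to $k$ inside $\mathcal F$. Define

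$$x_k:=\begin{cases}z^{-d(k)}&\text{if }k\in\mathcal F,\\0&\text{otherwise.}\end{cases}$$

This vector is nonzero and vanishes on $\mathcal W$. It remains to find an admissible $G$ that satisfies (1).

Start with $G_{kj}=-z^{-1}$ for $(j,k)\in\mathcal E$, and zeros elsewhere. If $k\notin\mathcal U$ has no in-neighbour in $\mathcal F$, then $k\notin\mathcal F$ by F1, and its equation in (1) reads $0=0$. For every other $k\notin\mathcal U$, choose an in-neighbour $p\in\mathcal F$ with $d(p)$ minimal, and satisfy the equation of $k$ by changing the single entry $G_{kp}$ to

$$G_{kp}:=\frac{x_k}{x_p}+\sum_{j\in\mathcal N_k^-\setminus\{p\}}z^{-1}\,\frac{x_j}{x_p}.\tag{2}$$

If $k\in\mathcal F$, then $d(k)=d(p)+1$ and the first term is $z^{-1}$. Each $j\in\mathcal F$ in the sum contributes $z^{-1-(d(j)-d(p))}$, where $d(j)\ge d(p)$. All other terms vanish. By F2, either $k\in\mathcal F$ or the sum contains some $j\in\mathcal F$. So $G_{kp}$ is a nonempty sum of negative powers of $z$, which is nonzero and strictly proper. Therefore $G$ is strictly proper and satisfies P2, so it is admissible. ∎

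**Example 1.** Take the graph with edges $(1,2)$, $(1,3)$, $(2,3)$, $(3,2)$, and let $\mathcal U=\{1\}$ and $\mathcal W=\{3\}$. The set $\{1,2\}$ is a $\mathcal U$-fort. The construction gives $x=(1,z^{-1},0)^\top$ and

$$G_{21}=z^{-1},\qquad G_{31}=z^{-2},\qquad G_{23}=G_{32}=-z^{-1}.$$

Indeed, $T_{31}=(G_{31}+G_{32}G_{21})/(1-G_{23}G_{32})=0$.

## V. The graph simplification process

We now connect rooted forts to the process of [3]. The process keeps $\mathcal U$ fixed and modifies the pair $(\mathcal G,\mathcal W)$.

> **Graph simplification process.** Perform the following operations, in any order, for as long as one of them changes the pair. Neighbours and reachability refer to the current graph.
>
> 1. Delete every edge that starts in $\mathcal W$.
> 2. Choose $k\in\mathcal W\setminus\mathcal U$ such that exactly one in-neighbour $j$ of $k$ is reachable from $\mathcal U$, and change $\mathcal W$ to $(\mathcal W\setminus\{k\})\cup\{j\}$.

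The process stops. Edges can be deleted only finitely often, and between deletions each use of operation 2 lowers the sum of the distances from $\mathcal U$ to the reachable nodes of $\mathcal W$. The final graph $\mathcal D(\mathcal G)$ and the final set $\mathcal D(\mathcal W)$ are called a *derived graph* and a *derived vertex set* with respect to $\mathcal U$. They may depend on the choices made.

**Lemma 2.** *Neither operation changes the family of $\mathcal U$-forts of $\mathcal G$ that are disjoint from $\mathcal W$.*

**Proof.** Conditions F1 and F2 involve only edges that start in $\mathcal F$. If $\mathcal F$ is disjoint from $\mathcal W$, then operation 1 deletes none of these edges.

Operation 2 does not change the graph. Let $\mathcal F$ be any $\mathcal U$-fort. All its nodes are reachable from $\mathcal U$, so $j$ is the only in-neighbour of $k$ that can belong to it. Since $k\notin\mathcal U$, condition F1 shows that $k\in\mathcal F$ implies $j\in\mathcal F$, and F2 shows the converse. Hence $\mathcal F$ meets $\mathcal W$ exactly when it meets $(\mathcal W\setminus\{k\})\cup\{j\}$. ∎

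We can now prove the main theorem of [3], which solves Problem 1.

**Theorem 1** ([3, Thm. 1])**.** *Let $\mathcal U,\mathcal W\subseteq\mathcal V$, and let $\mathcal D(\mathcal W)$ result from any run of the process with respect to $\mathcal U$. Then*

$$\operatorname{rank}T_{\mathcal W,\mathcal U}(G)=|\mathcal U|\ \text{ for all }G\in\mathcal A(\mathcal G)\quad\Longleftrightarrow\quad\mathcal U\subseteq\mathcal D(\mathcal W).$$

**Proof.** By Lemmas 1 and 2, the rank condition holds if and only if every $\mathcal U$-fort of $\mathcal D(\mathcal G)$ meets $\mathcal D(\mathcal W)$. This is the case when $\mathcal U\subseteq\mathcal D(\mathcal W)$, because every $\mathcal U$-fort meets $\mathcal U$ by F1.

Conversely, suppose that $\mathcal U\not\subseteq\mathcal D(\mathcal W)$. Working in $\mathcal D(\mathcal G)$, let $\mathcal R$ be the set of nodes reachable from $\mathcal U$. It suffices to show that the nonempty set $\mathcal F:=\mathcal R\setminus\mathcal D(\mathcal W)$ is a $\mathcal U$-fort.

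Operation 1 has nothing left to delete, so every node of $\mathcal R$ with an outgoing edge belongs to $\mathcal F$. Hence every path from $\mathcal U$ to a node of $\mathcal F$ lies inside $\mathcal F$, which gives F1. For the same reason, a node $k\notin\mathcal F\cup\mathcal U$ with exactly one in-neighbour in $\mathcal F$ would have exactly one in-neighbour in $\mathcal R$. It would also belong to $\mathcal R\setminus\mathcal F\subseteq\mathcal D(\mathcal W)$, so operation 2 would still apply to it. As the process has stopped, F2 holds. ∎

**Example 2.** The graph of [3, Ex. 2] has edges $(1,2)$, $(2,3)$, $(2,4)$, $(2,5)$, $(3,4)$, $(4,5)$, $(4,6)$, with $\mathcal U=\{2\}$ and $\mathcal W=\{5,6\}$. A $\mathcal U$-fort disjoint from $\mathcal W$ must contain node 2 by F1. It must then contain node 4, by F2 at node 5, and this violates F2 at node 6. So no such fort exists, and the rank is always one. This agrees with the derived vertex set $\{2,4\}$ found in [3].

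## VI. Identifiability and graph simplification

The step from rank to identifiability is due to [2, Lemma 5]. We include its short argument so that the identifiability conditions are proved here in full.

**Theorem 2** ([3, Thms. 2 and 3])**.** *Let $\mathcal C\subseteq\mathcal V$. For each node $i$, let $\mathcal D_i(\mathcal C)$ be any derived vertex set of $\mathcal C$ with respect to $\mathcal N_i^+$. The pair $(i,\mathcal N_i^+)$ is identifiable from $\mathcal C$ exactly when $\mathcal N_i^+\subseteq\mathcal D_i(\mathcal C)$. The graph $\mathcal G$ is identifiable from $\mathcal C$ exactly when this inclusion holds for every $i$.*

**Proof.** For admissible $G$ and $\bar G$ we have $T(G)-T(\bar G)=T(G)(G-\bar G)T(\bar G)$. Therefore

$$CT(G)=CT(\bar G)\quad\Longleftrightarrow\quad CT(G)(G-\bar G)=0.\tag{3}$$

Suppose that the inclusion holds and that $CT(G)=CT(\bar G)$. The $i$-th column of $G-\bar G$ vanishes outside $\mathcal N_i^+$, and $T_{\mathcal C,\mathcal N_i^+}(G)$ has independent columns by Theorem 1. So this column is zero by (3).

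Suppose that the inclusion fails. Theorem 1 gives an admissible $G$ and a nonzero vector $b$, vanishing outside $\mathcal N_i^+$, with $CT(G)b=0$. Form $\bar G$ by adding $z^{-m}b$ to the $i$-th column of $G$. Each nonzero entry of that column is cancelled for at most one integer $m$. For large $m$, then, $\bar G$ satisfies P2 and has the same limit at infinity as $G$, so it is admissible. By (3) we have $CT(G)=CT(\bar G)$, although the $i$-th columns differ.

The statement about $\mathcal G$ follows by considering all columns. ∎

## VII. Comparison to earlier proofs

The proof of Theorem 1 in [3] has two groups of ingredients, numbered here as in that paper.

- *Preservation of rank.* This uses a Schur complement computation with a transfer of admissibility between two graphs (Lemma 3), its counterpart for incoming edges (Remark 2), a row replacement argument (Lemma 4), and the case $\mathcal U\subseteq\mathcal W$ (Lemma 2).
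- *Construction of a rank-deficient matrix.* This uses a path criterion for entries of a symbolic adjugate, taken from [1] (Lemma 5), two results on simultaneous nonvanishing (Propositions 1 and 2), and a proof that one block of the adjugate is independent of certain indeterminates.

In our proof the process acts on vertex sets, so no matrix has to be moved from one graph to another. The first group is replaced by the support argument in Lemma 1 and by Lemma 2.

The second group is needed in [3] because most of $G$ is chosen before the response, which must then be shown to be nonzero at the appropriate nodes. We prescribe the response instead. The equations (1) are then linear in $G$ and decouple by rows, and the whole group is replaced by formula (2).

Two ideas of the original proof remain. One is that, once the process stops, no node of $\mathcal D(\mathcal W)\setminus\mathcal U$ has exactly one reachable in-neighbour, which makes cancellation possible. The other is the use of strictly proper entries to secure P3.

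In the zero forcing arguments of [7] and [8], the null vector is the indicator of the fort, and free diagonal entries balance the equations inside it. Here the diagonal of $I-G$ is fixed. Condition F1 supplies each node of $\mathcal F\setminus\mathcal U$ with an incoming edge that takes over this task, and the powers $z^{-d(k)}$ make the function on that edge nonzero and strictly proper.

## VIII. Conclusions

We have proved the graph simplification criterion of van Waarde, Tesi and Camlibel from two elementary lemmas. Rooted forts disjoint from $\mathcal W$ are exactly the obstructions to left-invertibility of $T_{\mathcal W,\mathcal U}(G)$ for all admissible $G$, and the simplification process preserves them.

It follows that $\mathcal G$ is identifiable from $\mathcal C$ precisely when $\mathcal C$ meets every $\mathcal N_i^+$-fort for every node $i$. The minimum sensor placement problem raised in [3] is therefore a hitting set problem. A natural next step is to try on it the fort covering methods developed for zero forcing in [5].

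## References

[1] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019. arXiv:1803.05885.

[2] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Topological conditions for identifiability of dynamical networks with partial node measurements," 2018. arXiv:1804.10799.

[3] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Necessary and sufficient topological conditions for identifiability of dynamical networks," *IEEE Trans. Autom. Control*, vol. 65, 2020. arXiv:1807.09141.

[4] C. C. Fast and I. V. Hicks, "Effects of vertex degrees on the zero-forcing number and propagation time of a graph," *Discrete Appl. Math.*, vol. 250, 2018.

[5] B. Brimkov, C. C. Fast, and I. V. Hicks, "Computational approaches for zero forcing and related problems," *European J. Oper. Res.*, vol. 273, 2019. arXiv:1704.02065.

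[6] I. V. Hicks et al., "Computational and theoretical challenges for computing the minimum rank of a graph," *INFORMS J. Comput.*, vol. 34, 2022. doi:10.1287/ijoc.2022.1219.

[7] Z. Han and Y. Liang, "Zero forcing, support varieties, and boundary complexes," 2026. arXiv:2610.31109.

[8] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, 2014. arXiv:1403.4868.
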